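\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\dpal}{\delta_0^{\rm pal}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Structured distance to a common null space for palindromic matrix
polynomials: Sharp bounds and a matching hardness threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prajapati and Sharma bounded the structured distance to a common null space of
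a complex $*$-palindromic or T-palindromic matrix polynomial from below by an
eigenvalue optimization problem. Here the perturbation of each coefficient is
measured in the spectral norm. We ask how wrong this bound can be, and whether
any efficient method can do better. We show that the bound is exact for all
polynomials of degree $m$ if and only if $m\le4$. In every size and degree, the
distance is at most $\sqrt{3/2}$ times the bound. This constant is optimal,
already for $2\times2$ polynomials of unrestricted degree. Moreover, when the
size and the degree are part of the input, it is NP-hard to estimate the
distance within any smaller constant factor. Up to degree $14$, the worst ratio
is given exactly in terms of the largest inradius of a normalized zonotope in
$\R^3$, and we evaluate it up to degree $8$. For real polynomials under real
perturbations, the last exact degree is $2$ and the optimal factor is
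$\sqrt{1+2/\pi}$.
\end{abstract}

\noindent\textbf{Keywords} palindromic matrix polynomials, distance to a common
null space, distance to singularity, eigenvalue optimization, hardness of
approximation, zonotopes

\section{Introduction}

Let $P(s)=\sum_{j=0}^m s^jA_j$ have $n\times n$ coefficients, and let $\star$
stand for either the conjugate transpose $*$ or the transpose $T$. The
polynomial is called \emph{$\star$-palindromic} if $A_{m-j}=A_j^\star$ for all
$j$. Such polynomials arise in vibration analysis and discrete-time optimal
control~\cite{MMMM}. If the coefficients share a null vector, then $\det P(s)$
vanishes identically and the eigenvalue problem is ill-posed. The size
$(\sum_j\|\Delta_j\|^2)^{1/2}$ of the smallest palindromic perturbation that
creates such a vector is the \emph{structured distance to a common null space},
$\dpal(P)$.

Distances to a common null space are the standard upper bounds for the distance
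to singularity~\cite{BHM}. For dissipative Hamiltonian structures the two
structured distances coincide~\cite{MMW}; see~\cite{BMPS} for recent formulas
and~\cite{GG,GM} for local optimization methods in the Frobenius norm. The
attraction of these upper bounds is that they can usually be computed. In the
spectral norm, Prajapati and Sharma~\cite{PS} showed that one Hermitian
eigenvalue problem suffices for Hermitian, skew-Hermitian, $*$-even and $*$-odd
polynomials of any degree.

For palindromic polynomials their result is conditional. They obtain a lower
bound $\ell(P)\le\dpal(P)$ by maximizing the smallest eigenvalue of a Hermitian
matrix with $\lceil m/2\rceil$ parameters. Equality holds if $m\le2$ or if the
optimal eigenvalue is simple~\cite[Theorems 3.7 and 4.2]{PS}. However,
maximizing a smallest eigenvalue tends to make it multiple. This raises the
following question.
\begin{quote}
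\emph{Without the simplicity assumption, how far can $\ell(P)$ be from
$\dpal(P)$, and is there a better estimate that is still efficiently
computable?}
\end{quote}
Questions of this kind are familiar for the structured singular value, whose
convex upper bound is exact for up to three full complex blocks~\cite{Doyle}.
We are not aware of earlier work on the question above.

\subsection{Contribution and outline of the paper}

We treat complex polynomials, and also real polynomials under real
perturbations. Put $\kappa=3/2$ in the first case and $\kappa=1+2/\pi$ in the
second. Section~\ref{sec:prel} contains definitions and preliminary lemmas.

In Section~\ref{sec:bound}, we prove that
\[
\ell(P)\le\dpal(P)\le\sqrt\kappa\,\ell(P)
\]
in every size and degree. A sampling procedure produces a structured
perturbation that comes arbitrarily close to this guarantee.

In Section~\ref{sec:degree}, we show that $\sqrt\kappa$ cannot be lowered, and
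that $\ell=\dpal$ holds identically in degree $m$ precisely when $m\le4$ (real
case: $m\le2$). For $m\le14$ (real case: $m\le8$), we express the worst ratio
exactly through an extremal problem for zonotopes.

In Section~\ref{sec:hard}, we prove that it is NP-hard to estimate $\dpal(P)$
within any constant factor below $\sqrt\kappa$ when $n$ and $m$ are part of the
input. So the bound of~\cite{PS} is not a formula for the distance, but, unless
$\mathrm P=\mathrm{NP}$, no polynomial-time method has a better constant
worst-case factor.

Section~\ref{sec:ex} gives examples. They show that the gap occurs for a
regular $2\times2$ polynomial of degree five, and that it is typical for complex
Gaussian polynomials of fixed size $n\ge2$ and large odd degree.

Several tools come from optimization and complexity theory. Gaussian rounding of
semidefinite relaxations is standard, see~\cite{Nes} and, for problems on the
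sphere,~\cite{YP}. So is rank reduction~\cite{Bar,HZ,Pat}. The hardness proof
follows the framework of Guruswami, Raghavendra, Saket and Wu~\cite{GRSW}, in the
form given by Bri\"et, Regev and Saket~\cite{BRS}. We add a test that compares two
independent random linear forms, and realize it by palindromic coefficients of
rank one.

\section{Notation and preliminaries}\label{sec:prel}

Throughout, $\K\in\{\C,\R\}$ and $\star\in\{*,T\}$ are fixed, and
\[
(\kappa,d)=(3/2,\,3)\ \text{ if }\K=\C,\qquad
(\kappa,d)=(1+2/\pi,\,2)\ \text{ if }\K=\R.
\]
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\infty$
for the largest modulus of an entry of a vector. The set of Hermitian positive
semidefinite matrices in $\K^{n,n}$ of trace one is $\mathcal D$. A
\emph{standard Gaussian vector} $g\in\K^n$ is centred, satisfies $\E gg^*=I$, and
is circularly symmetric if $\K=\C$. The degree $m\ge1$ is the formal degree, and
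$k:=\lceil m/2\rceil$.

\begin{definition}
Let $P(s)=\sum_{j=0}^ms^jA_j$ be $\star$-palindromic with $A_j\in\K^{n,n}$, and
put
\[
G_j=A_j^*A_j,\qquad S=\sum_{j=0}^mG_j,\qquad H_j=G_j-G_{m-j}.
\]
\begin{enumerate}
\item The \emph{structured distance to a common null space} is
\[
\dpal(P):=\inf\Big\{\Big(\sum_{j=0}^m\|\Delta_j\|^2\Big)^{1/2}:
\Delta_j\in\K^{n,n},\ \Delta_{m-j}=\Delta_j^\star,\
\bigcap_{j=0}^m\ker(A_j-\Delta_j)\ne\{0\}\Big\}.
\]
\item Dropping the condition $\Delta_{m-j}=\Delta_j^\star$ gives the
\emph{unstructured distance} $\delta_0(P)$. It satisfies
$\delta_0(P)^2=\lambda_{\min}(S)$, see~\cite[Section 4]{PS}.
\item The \emph{eigenvalue bound} $\ell(P)\ge0$ is defined by
\begin{equation}\label{eq:ell}
\ell(P)^2:=\max_{t\in[-1,1]^k}\lambda_{\min}\Big(S+\sum_{j=0}^{k-1}t_jH_j\Big).
\end{equation}
\end{enumerate}
\end{definition}

Formula~\eqref{eq:ell} is the bound of~\cite[Theorem 4.2]{PS}, written with
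$t_j=2\gamma_j-1$ and with evident misprints corrected. It is a concave
maximization over a cube. For rational data it can be evaluated to any prescribed
relative accuracy in polynomial time.

We need a mapping result and a rank bound.

\begin{lemma}[{\cite[Theorem 2.5]{BKMS}}]\label{lem:map}
Let $v,x,y\in\C^n$ with $\|v\|=1$. A matrix $\Delta\in\C^{n,n}$ with $\Delta v=x$
and $\Delta^\star v=y$ exists precisely when $v^\star x=y^\star v$. In that case,
the least spectral norm of such a matrix is $\max\{\|x\|,\|y\|\}$.
\end{lemma}

For real data the lemma also holds with real $\Delta$, as one sees by taking real
parts.

\begin{lemma}[\cite{Bar,HZ,Pat}]\label{lem:rank}
Let $X$ be an extreme point of
$\{Y\in\mathcal D:\tr(H_jY)=c_j,\ 0\le j<k\}$, and let $r$ be its rank. Then
$r^2\le k+1$ if $\K=\C$, and $r(r+1)/2\le k+1$ if $\K=\R$.
\end{lemma}
\begin{proof}
Write $X=WW^*$ with $W\in\K^{n,r}$. If the inequality fails, then some nonzero
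Hermitian $Z\in\K^{r,r}$ solves the $k+1$ real linear equations $\tr(WZW^*)=0$ and
$\tr(H_jWZW^*)=0$. Both matrices $X\pm\varepsilon WZW^*$ then lie in the set for
small $\varepsilon>0$, a contradiction.
\end{proof}

The constant $\kappa$ comes from the following inequality.

\begin{lemma}\label{lem:gauss}
Let $g\in\K^n$ be standard Gaussian and let $B,C\in\K^{n,n}$ be positive
semidefinite. Then
\[
\E\max\{g^*Bg,\,g^*Cg\}\le\kappa\max\{\tr B,\tr C\}.
\]
For independent standard Gaussian scalars $g_1,g_2\in\K$, we have
$\E\min\{|g_1|^2,|g_2|^2\}=2-\kappa$.
\end{lemma}
\begin{proof}
First, $\E\big||g_1|^2-|g_2|^2\big|=2(\kappa-1)$. Indeed, if $\K=\C$, then
$|g_1|^2$ and $|g_2|^2$ are independent exponential variables of mean one, and the
expectation is $1$. If $\K=\R$, then $g_1^2-g_2^2$ has the same law as $2g_1g_2$,
and the expectation is $4/\pi$. This gives the second assertion.

For the first, we may increase $B$ or $C$ and rescale so that $\tr B=\tr C=1$.
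The left-hand side is convex in each matrix, so we may assume that $B=xx^*$ and
$C=yy^*$ for unit vectors $x,y$. Then $B-C$ is zero, or its nonzero eigenvalues are
$\pm\mu$ with $\mu\le1$. Hence the expectation is
$1+\frac12\E|g^*(B-C)g|\le\kappa$.
\end{proof}

Finally, we recall the problem used in Section~\ref{sec:hard}. A \emph{label cover
instance} consists of a regular graph $(V,\mathcal E)$ and, for each edge $e$ and
each endpoint $u$ of $e$, a map $\pi_{eu}:\{1,\dots,R\}\to\{1,\dots,L\}$. A
labelling $(i_u)_{u\in V}$ \emph{satisfies} the edge $e=\{u,w\}$ if
$\pi_{eu}(i_u)=\pi_{ew}(i_w)$.

\begin{lemma}[{\cite{GRSW}, see \cite[Theorem 2.1]{BRS}}]\label{lem:lc}
For all $\zeta,\gamma>0$ there are positive integers $h=h(\zeta)$,
$R=R(\zeta,\gamma)$ and $L=L(\zeta,\gamma)$ with the following property. It is
NP-hard to distinguish \emph{yes-instances}, in which some labelling satisfies all
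edges, from \emph{no-instances}, in which every labelling satisfies fewer than
$\zeta|\mathcal E|$ edges. This holds for instances such that
\begin{enumerate}
\item[(a)] for every $u\in V$ and $i\ne i'$, we have $\pi_{eu}(i)=\pi_{eu}(i')$
for at most a fraction $\gamma$ of the edges $e$ at $u$;
\item[(b)] every fibre $\pi_{eu}^{-1}(l)$ has at most $h$ elements;
\item[(c)] for every $\theta>0$, each set of at least $\theta|V|$ vertices spans
at least $\theta^2|\mathcal E|/2$ edges.
\end{enumerate}
\end{lemma}

\section{A two-sided estimate for the structured distance}\label{sec:bound}

In this section, we show that $\ell(P)$ determines $\dpal(P)$ up to the factor
$\sqrt\kappa$. Both quantities are minima of one function. For $X\succeq0$, define
\begin{equation}\label{eq:f}
f(X):=\sum_{j=0}^m\max\{\tr(G_jX),\tr(G_{m-j}X)\}
=\tr(SX)+\sum_{j=0}^{k-1}|\tr(H_jX)|.
\end{equation}
The first identity of the next lemma is implicit in~\cite{PS}.

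\begin{lemma}\label{lem:var}
For every $\star$-palindromic $P$ over $\K$,
\[
\dpal(P)^2=\min_{v\in\K^n,\ \|v\|=1}f(vv^*),\qquad
\ell(P)^2=\min_{X\in\mathcal D}f(X).
\]
In particular, $\delta_0(P)\le\ell(P)\le\dpal(P)\le\sqrt2\,\delta_0(P)$.
\end{lemma}
\begin{proof}
Fix a unit vector $v\in\K^n$. A palindromic perturbation makes $v$ a common null
vector if and only if $\Delta_jv=A_jv$ and $\Delta_j^\star v=A_j^\star v$ for all
$j\le m/2$. The compatibility condition of Lemma~\ref{lem:map} holds, so the least
value of $\|\Delta_j\|=\|\Delta_{m-j}\|$ is $\max\{\|A_jv\|,\|A_{m-j}v\|\}$. For
$j=m/2$ we also need $\Delta_j=\Delta_j^\star$. This is achieved by passing to
$(\Delta_j+\Delta_j^\star)/2$, which preserves both equations and does not increase
the norm. Thus the least squared size of the perturbation is $f(vv^*)$.

Next, $f(X)=\max_{t\in[-1,1]^k}\tr\big((S+\sum_jt_jH_j)X\big)$, and the second
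identity follows from the minimax theorem. The inequalities follow from the two
identities and $\tr(SX)\le f(X)\le2\tr(SX)$.
\end{proof}

By homogeneity, we obtain
\begin{equation}\label{eq:rankone}
f(Y)\ge\dpal(P)^2\tr Y\qquad\text{for all }Y\succeq0\text{ in }\K^{n,n}
\text{ of rank at most one.}
\end{equation}

\begin{theorem}\label{thm:main}
Let $P$ be $\star$-palindromic over $\K$, of any size and degree. Then
\[
\ell(P)\le\dpal(P)\le\sqrt\kappa\,\ell(P).
\]
Moreover, suppose that $\ell(P)>0$. Let $X$ minimize $f$ on $\mathcal D$, let
$g\in\K^n$ be standard Gaussian, and let $0<\varepsilon\le1$. With probability at
least $\varepsilon^2/21$, the vector $v=X^{1/2}g$ can be made a common null vector
by a palindromic perturbation of size at most $\sqrt{\kappa+\varepsilon}\,\ell(P)$.
\end{theorem}
\begin{proof}
Take $X$ and $v$ as in the statement, so that $\E\|v\|^2=1$. We apply
Lemma~\ref{lem:gauss} to $X^{1/2}G_jX^{1/2}$ and $X^{1/2}G_{m-j}X^{1/2}$ and sum
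over $j$. Together with~\eqref{eq:rankone}, this yields
\[
\dpal(P)^2\le\E f(vv^*)\le\kappa f(X)=\kappa\,\ell(P)^2 .
\]
Now let $Z=(\kappa+\varepsilon)\ell(P)^2\|v\|^2-f(vv^*)$, and let $p$ be the
probability that $Z>0$. The variable $\|v\|^2$ is a convex combination of squared
moduli of standard Gaussian scalars, so $\E\|v\|^4\le3$. By the Cauchy--Schwarz
inequality,
\[
\varepsilon\,\ell(P)^2\le\E Z
\le(\kappa+\varepsilon)\ell(P)^2\,\E\big[\|v\|^2\mathbf 1_{Z>0}\big]
\le(\kappa+\varepsilon)\ell(P)^2\sqrt{3p}.
\]
Since $3(\kappa+1)^2<21$, we get $p\ge\varepsilon^2/21$. When $Z>0$, the proof of
Lemma~\ref{lem:var} provides the required perturbation.
\end{proof}

\section{The worst ratio for a given degree}\label{sec:degree}

In this section, we study
\[
c(m):=\sup\ \dpal(P)^2/\ell(P)^2,
\]
where $P$ runs over the $\star$-palindromic polynomials over $\K$ of degree $m$ and
of all sizes, with $\ell(P)>0$.

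\subsection{Inradii of zonotopes}

Define
\begin{equation}\label{eq:rho}
\rho_d(k):=\max\Big\{\min_{\omega\in\R^d,\ \|\omega\|=1}\
\sum_{j=0}^{k-1}|r_j\cdot\omega|\ :\ r_j\in\R^d,\ \sum_{j=0}^{k-1}\|r_j\|=1\Big\}.
\end{equation}
The inner minimum is the inradius of the zonotope $\mathcal Z=\sum_j[-r_j,r_j]$.
We claim no novelty for the following values, but include a proof; see~\cite{JL}
for extremal problems of this type.

\begin{lemma}\label{lem:zono}
We have $\rho_d(k)=0$ if and only if $k<d$. Furthermore,
\[
\rho_2(k)=\frac1k\cot\frac{\pi}{2k},\qquad\rho_3(3)=\frac13,\qquad
\rho_3(4)=\frac1{\sqrt6},\qquad\lim_{k\to\infty}\rho_d(k)=\kappa-1.
\]
\end{lemma}
\begin{proof}
The inradius $\rho$ of $\mathcal Z$ is positive exactly when the $r_j$ span $\R^d$.
This proves the first assertion.

Let $d=2$ and $k\ge2$. Then $\mathcal Z$ has perimeter $4$ and at most $2k$ sides.
Such a polygon containing a disc of radius $\rho$ has perimeter at least
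$4k\rho\tan(\pi/2k)$, with equality for the regular $2k$-gon.

Let $d=k=3$. Choosing $\omega$ orthogonal to the two longest $r_j$ gives
$\rho\le1/3$. Three orthogonal vectors of equal length attain this value.

Let $d=3$, $k=4$ and $\rho>0$. Every belt of $\mathcal Z$ has four or six facets, so
$\mathcal Z$ tiles $\R^3$ by lattice translations~\cite{McM}. The inscribed balls
form a lattice packing. By Gauss's theorem its density is at most
$\pi/\sqrt{18}$~\cite[Chapter 1]{CS}, that is,
$\operatorname{vol}\mathcal Z\ge4\sqrt2\,\rho^3$. Write $r_j=\mu_ju_j$ with
$\mu_j\ge0$ and $\|u_j\|=1$. For a triple $J$ of indices, let
$\mu_J=\prod_{j\in J}\mu_j$ and $U_J=[u_j]_{j\in J}$. The Cauchy--Schwarz inequality,
the Cauchy--Binet formula, and Maclaurin's inequalities give
\[
\operatorname{vol}\mathcal Z=8\sum_J\mu_J|\det U_J|
\le8\Big(\sum_J\mu_J\Big)^{1/2}\det\Big(\sum_j\mu_ju_ju_j^T\Big)^{1/2}
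\le\frac{8}{\sqrt{16\cdot27}} .
\]
Hence $\rho\le1/\sqrt6$. For equality, take the four vectors
$(1,\pm1,\pm1)/(4\sqrt3)$. If $a\ge b\ge c$ are the moduli of the entries of a unit
vector $\omega$, then
\[
4\sqrt3\sum_j|r_j\cdot\omega|=\max\{4a,\,2(a+b+c)\}\ge\sqrt{8a(a+b+c)}\ge\sqrt8 .
\]

Finally, the mean of $|\omega_1|$ over the unit sphere of $\R^d$ is $\kappa-1$.
Averaging over $\omega$ gives $\rho_d(k)\le\kappa-1$. Conversely, let $(u_j)$ be an
equidistributed sequence on the sphere. The $1$-Lipschitz functions
$k^{-1}\sum_{j<k}|u_j\cdot\omega|$ converge to $\kappa-1$ pointwise, and hence
uniformly.
\end{proof}

\subsection{Reduction to polynomials of size two}

Consider the matrices
\[
\sigma_1=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad
\sigma_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
\sigma_3=\begin{bmatrix}0&-i\\i&0\end{bmatrix},
\]
and write $x\cdot\sigma=\sum_{l=1}^dx_l\sigma_l$ for $x\in\R^d$. The positive
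semidefinite matrices in $\K^{2,2}$ are $\frac12(pI+x\cdot\sigma)$ with
$\|x\|\le p$. The orthogonal projections of rank one are
$Q_\omega=\frac12(I+\omega\cdot\sigma)$ with $\|\omega\|=1$, and
$\tr((x\cdot\sigma)Q_\omega)=x\cdot\omega$.

\begin{theorem}\label{thm:degree}
Let $m\ge1$ and $k=\lceil m/2\rceil$.
\begin{enumerate}
\item For every $n\ge2$ there is an $n\times n$ $\star$-palindromic $P$ over $\K$ of
degree $m$ with
\[
\delta_0(P)=\ell(P)=1\qquad\text{and}\qquad\dpal(P)^2=1+\rho_d(k).
\]
\item Suppose that $n\le2$, or that $\K=\C$ and $m\le14$, or that $\K=\R$ and
$m\le8$. Then every $n\times n$ $\star$-palindromic $P$ over $\K$ of degree $m$
satisfies
\[
\dpal(P)^2\le(1+\rho_d(k))\,\ell(P)^2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Let $n=2$, and let $r_j=\mu_ju_j$, with $\mu_j\ge0$ and $\|u_j\|=1$, be optimal
in~\eqref{eq:rho}. Choose unit row vectors $a_j,b_j\in\K^{1,2}$ with
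$a_j^*a_j=Q_{u_j}$ and $b_j^*b_j=Q_{-u_j}$. Put
\[
A_j=\sqrt{\mu_j}\,b_j^\star a_j,\qquad
A_{m-j}=A_j^\star=\sqrt{\mu_j}\,a_j^\star b_j\qquad(0\le j<k),
\]
and $A_{m/2}=0$ if $m$ is even. Then $G_j=\mu_jQ_{u_j}$ and
$G_{m-j}=\mu_jQ_{-u_j}$. This implies that $S=I$ and $H_j=r_j\cdot\sigma$, so
\begin{equation}\label{eq:bloch}
f(I/2)=1,\qquad f(Q_\omega)=1+\sum_{j<k}|r_j\cdot\omega| .
\end{equation}
Lemma~\ref{lem:var} gives the assertion. For $n>2$, append the diagonal block
$I_{n-2}$ to $A_0$ and $A_m$, and a zero block to the other coefficients. The
function~\eqref{eq:f} becomes $f(X_{11})+2\tr X_{22}$ and $S$ becomes
$I_2\oplus2I_{n-2}$. Since $1+\rho_d(k)\le2$, the three quantities are unchanged.

(2) We first find a minimizer of $f$ on $\mathcal D$ of rank at most two. This is
trivial for $n\le2$. Otherwise, let $X_0$ be any minimizer. On the compact convex set
\[
\{X\in\mathcal D:\tr(H_jX)=\tr(H_jX_0),\ 0\le j<k\}
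\]
the function $f$ is affine, so some extreme point $X$ is also a minimizer. We have
$k\le7$ if $\K=\C$ and $k\le4$ if $\K=\R$. By Lemma~\ref{lem:rank}, the rank of $X$
is at most two.

Write $X=WW^*$ with $W\in\K^{n,2}$, and
\[
W^*G_jW=\tfrac12(p_jI+x_j\cdot\sigma),\qquad\|x_j\|\le p_j=\tr(G_jX).
\]
Put $\mu_j=\max\{p_j,p_{m-j}\}$ and $r_j=(x_j-x_{m-j})/2$. Then $\|r_j\|\le\mu_j$
and $\sum_{j=0}^m\mu_j=f(X)$. By~\eqref{eq:rho}, there is a unit vector $\omega$ with
\[
2\sum_{j<k}|r_j\cdot\omega|\le2\rho_d(k)\sum_{j<k}\mu_j\le\rho_d(k)f(X).
\]
The matrices $X_\pm=WQ_{\pm\omega}W^*$ have rank at most one and sum to $X$. Also
$\tr(G_jX_\pm)=\frac12(p_j\pm x_j\cdot\omega)$. Thus, in the first sum
in~\eqref{eq:f}, the $j$th terms of $f(X_+)$ and $f(X_-)$ add up to at most
\[
\mu_j+\tfrac12\max\{x_j\cdot\omega,\,x_{m-j}\cdot\omega\}
+\tfrac12\max\{-x_j\cdot\omega,\,-x_{m-j}\cdot\omega\}=\mu_j+|r_j\cdot\omega| .
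\]
We sum over $j$ and use $r_{m-j}=-r_j$. In view of~\eqref{eq:rankone},
\[
\dpal(P)^2\le f(X_+)+f(X_-)\le f(X)+2\sum_{j<k}|r_j\cdot\omega|
\le(1+\rho_d(k))\,\ell(P)^2 .\qedhere
\]
\end{proof}

Combining this with Theorem~\ref{thm:main} and Lemma~\ref{lem:zono}, we have the
following result. The explicit values are collected in Table~\ref{tab:c}.

\begin{corollary}\label{cor:degree}
\leavevmode
\begin{enumerate}
\item The identity $\dpal(P)=\ell(P)$ holds for all $\star$-palindromic $P$ of degree
$m$ if and only if $m\le4$ when $\K=\C$, and if and only if $m\le2$ when $\K=\R$.
\item We have $1+\rho_d(k)\le c(m)\le\kappa$ for all $m$. The first inequality is an
equality for $m\le14$ when $\K=\C$, and for $m\le8$ when $\K=\R$.
\item We have $c(m)\to\kappa$ as $m\to\infty$. The constant in
Theorem~\ref{thm:main} is optimal for each fixed $n\ge2$.
\end{enumerate}
\end{corollary}

\begin{table}[h]
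\centering
\caption{The worst value $c(m)$ of $\dpal(P)^2/\ell(P)^2$.}\label{tab:c}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
degree $m$ & $1,2$ & $3,4$ & $5,6$ & $7,8$ & $m\to\infty$\\ \hline
$\K=\C$ & $1$ & $1$ & $4/3$ & $1+1/\sqrt6$ & $3/2$\\ \hline
$\K=\R$ & $1$ & $3/2$ & $1+1/\sqrt3$ & $(5+\sqrt2)/4$ & $1+2/\pi$\\ \hline
\end{tabular}
\end{table}

\begin{remark}
By Lemma~\ref{lem:var}, both $\dpal$ and $\ell$ are continuous in the coefficients.
So, in every degree in which equality can fail and for every $n\ge2$, it fails on a
nonempty open set. In particular, the simplicity assumption
of~\cite[Theorem 4.2]{PS} is not generic for $m\ge5$ and $n\ge2$. Adding a small real
multiple of $(1+s^m)I$ also shows that Corollary~\ref{cor:degree} remains true if
only polynomials with invertible leading coefficient are admitted.
\end{remark}

\begin{remark}
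For a real $P$, the bound $\ell(P)$ is the same over both fields. Hence the real
structured distance is at most $\sqrt{1+2/\pi}$ times the complex one, and the two
agree if $m\le2$. Both statements are sharp. Indeed, the real polynomials of
Theorem~\ref{thm:degree}(1) have complex distance $1$, as we see by taking
$\omega=(0,0,1)$ in~\eqref{eq:bloch}.
\end{remark}

\section{Optimality among polynomial-time estimates}\label{sec:hard}

Corollary~\ref{cor:degree} leaves open the possibility that a different formula is
more accurate. In this section, we exclude that possibility unless
$\mathrm P=\mathrm{NP}$. The input is the list of coefficients, whose entries have
rational real and imaginary parts. Neither $n$ nor $m$ is fixed.

\begin{theorem}\label{thm:hard}
Let $0<\varepsilon<1/2$. For $\star$-palindromic polynomials $P$ over $\K$ with
$A_0=A_m=I$, it is NP-hard to distinguish between the cases
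\[
\text{\rm(Y)}\quad\dpal(P)=\delta_0(P),\qquad\qquad
\text{\rm(N)}\quad\dpal(P)^2\ge(\kappa-\varepsilon)\,\delta_0(P)^2 .
\]
Consequently, if $C<\sqrt\kappa$ is a constant and $\mathrm P\ne\mathrm{NP}$, then no
polynomial-time algorithm returns, for every such $P$, a number $y$ with
$y\le\dpal(P)\le Cy$.
\end{theorem}

\subsection{A test for label cover instances}

Consider an instance as in Lemma~\ref{lem:lc}, and put $N=|V|$ and $n=NR$. We split
$z\in\K^n$ into blocks $z_u\in\K^R$, $u\in V$. As in~\cite{BRS,GRSW}, let
$\mathcal H\subseteq\K^n$ be the subspace defined by
\begin{equation}\label{eq:H}
\sum_{i\in\pi_{eu}^{-1}(l)}z_u(i)=\sum_{i\in\pi_{ew}^{-1}(l)}z_w(i)
\qquad\text{for all }e=\{u,w\}\in\mathcal E,\ 1\le l\le L .
\end{equation}
Let $\Omega=\{\pm1,\pm i\}$ if $\K=\C$, and $\Omega=\{\pm1\}$ if $\K=\R$. Let
$\mathcal A$ be the set of row vectors that have all entries in $\Omega$ on one block
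and vanish on the other blocks. For independent and uniform $a,b\in\mathcal A$, define
\[
\varphi(z):=\E\max\{|az|^2,|bz|^2\}.
\]
Note that $\sqrt\varphi$ is a seminorm, and that
\begin{equation}\label{eq:iso}
\E|az|^2=\|z\|^2/N,\qquad\varphi(z)\le2\|z\|^2/N .
\end{equation}
In a yes-instance, let $z_u$ be the standard basis vector indexed by the label of $u$
in a satisfying labelling. Then $|az|=1$ for all $a\in\mathcal A$, and so
\begin{equation}\label{eq:yes}
z\in\mathcal H,\qquad\|z\|^2=N,\qquad\varphi(z)=1 .
\end{equation}
In a no-instance, most blocks of a vector in $\mathcal H$ have no large entry. This is
the decoding argument of~\cite[Section 3.3]{BRS}, which we repeat in the form we need.

\begin{lemma}\label{lem:decode}
Let $0<\theta<1$, $\zeta=\theta^{10}/64$, $h=h(\zeta)$ and
$\gamma=\theta^{10}/(1024h^4)$. In a no-instance, for every $z\in\mathcal H$ the set
\[
B=\{u\in V:\|z_u\|\le1/\theta,\ \|z_u\|_\infty\ge\theta\}
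\]
has fewer than $\theta N$ elements.
\end{lemma}
\begin{proof}
Suppose that $|B|\ge\theta N$. For $u\in B$, put
\[
I_u=\{i:|z_u(i)|\ge\theta/(4h)\},\qquad J_u=\{i:|z_u(i)|\ge\theta/2\}.
\]
Then $|I_u|\le16h^2/\theta^4$ and $1\le|J_u|\le4/\theta^4$. By property (a), the map
$\pi_{eu}$ fails to be injective on $I_u$ for at most a fraction
$\gamma|I_u|^2/2\le\theta^2/8$ of the edges at $u$. Over all $u\in B$, this excludes
at most $\theta^2|\mathcal E|/4$ edges. By (c), at least $\theta^2|\mathcal E|/4$
edges inside $B$ remain.

Let $e=\{u,w\}$ be a remaining edge. Choose $i$ with $|z_u(i)|\ge\theta$, and put
$l=\pi_{eu}(i)$. The other elements of $\pi_{eu}^{-1}(l)$ lie outside $I_u$. By (b),
the left-hand side of~\eqref{eq:H} has modulus at least $3\theta/4$. On the right-hand
side, at most one index lies in $I_w$, and the other terms contribute at most
$\theta/4$. Hence $\pi_{ew}^{-1}(l)$ meets $J_w$.

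Now label each $u\in B$ independently by a uniform element of $J_u$, and label the
other vertices arbitrarily. Each remaining edge is satisfied with probability at least
$\theta^8/16$. Thus some labelling satisfies at least $\zeta|\mathcal E|$ edges, a
contradiction.
\end{proof}

\begin{lemma}\label{lem:sound}
For every $\eta>0$ there are $\zeta,\gamma>0$ such that, in every no-instance,
\[
\varphi(z)\ge(\kappa-\eta)\|z\|^2/N\qquad\text{for all }z\in\mathcal H .
\]
\end{lemma}
\begin{proof}
Let $\xi$ be a uniform row vector in $\Omega^R$, and let $\chi$ be the squared modulus
of a standard Gaussian scalar in $\K$. We claim that there is $\tau>0$, independent of
$R$, such that for every $y\in\K^R$ with $\|y\|_\infty\le\tau\|y\|$, the variables
$|\xi y|^2$ and $\chi$ can be coupled so that
\begin{equation}\label{eq:clt}
\E\,\big|\,|\xi y|^2-\|y\|^2\chi\,\big|\le\tfrac\eta4\|y\|^2 .
\end{equation}
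Otherwise, there would be unit vectors $y_p$, possibly of different lengths, with
$\|y_p\|_\infty\to0$ and without such a coupling. The entries of $\xi$ are independent,
centred and unimodular, and $\E\xi_i^2=0$ if $\K=\C$. By Lindeberg's central limit
theorem, $|\xi y_p|^2$ converges in law to $\chi$. Skorokhod's representation makes
this convergence almost sure. All these variables are nonnegative with mean one, so
Scheff\'e's lemma gives convergence in $L^1$, a contradiction.

Choose $\theta\in(0,1)$ with $4\theta+4\theta^2/\tau^2\le\eta/2$, and take $\zeta$ and
$\gamma$ from Lemma~\ref{lem:decode}. Let $z\in\mathcal H$ with $\|z\|^2=N$, and let
$u\in V$ be uniform, so that $\E\|z_u\|^2=1$. Put
\[
\widehat B=B\cup\{w\in V:\|z_w\|>1/\theta\}.
\]
By Lemma~\ref{lem:decode} and Markov's inequality, $u\in\widehat B$ has probability at
most $2\theta$.

Given $u$, let $Y=|\xi z_u|^2$ and $\widetilde Y=\|z_u\|^2\chi$. We couple them as
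in~\eqref{eq:clt} if $\|z_u\|_\infty\le\tau\|z_u\|$, and arbitrarily otherwise. The
conditional law of $\chi$ does not depend on $u$, so $\chi$ and $u$ are independent. If
$u\notin\widehat B$, then $\|z_u\|_\infty<\theta$, and so either~\eqref{eq:clt} applies
or $\|z_u\|<\theta/\tau$. Therefore
\begin{equation}\label{eq:err}
\E\big[|Y-\widetilde Y|\,\mathbf 1_{u\notin\widehat B}\big]\le\eta/4+2\theta^2/\tau^2 .
\end{equation}

Let primes denote an independent copy of all these variables. Since the minimum is
concave, Jensen's inequality conditional on $(\chi,\chi')$ and Lemma~\ref{lem:gauss}
give
\[
\E\min\{\widetilde Y,\widetilde Y'\}\le\E\min\{\chi,\chi'\}=2-\kappa .
\]
We also have the pointwise inequality
\[
\min\{Y,Y'\}\le Y'\mathbf 1_{u\in\widehat B}+Y\mathbf 1_{u'\in\widehat B}
+\min\{\widetilde Y,\widetilde Y'\}
+|Y-\widetilde Y|\mathbf 1_{u\notin\widehat B}
+|Y'-\widetilde Y'|\mathbf 1_{u'\notin\widehat B}.
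\]
By independence and $\E Y=1$, each of the first two terms has expectation at most
$2\theta$. Using~\eqref{eq:err}, we obtain
\[
\E\min\{Y,Y'\}\le4\theta+2-\kappa+\eta/2+4\theta^2/\tau^2\le2-\kappa+\eta .
\]
Finally, $\varphi(z)=\E\max\{Y,Y'\}=2-\E\min\{Y,Y'\}\ge\kappa-\eta$.
\end{proof}

\subsection{The palindromic polynomial}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix an integer $\nu\ge2/\varepsilon$ and a rational $\eta\in(0,1)$ so small that
\begin{equation}\label{eq:eta}
\sqrt{(\kappa-\eta)(1-\eta^2)}-\sqrt2\,\eta\ge\sqrt{\kappa-\varepsilon/2}.
\end{equation}
Take $\zeta,\gamma$ from Lemma~\ref{lem:sound}, and consider a label cover instance
with these parameters. Note that $R$ is a constant.

If $\mathcal H=\{0\}$, then the instance is not a yes-instance by~\eqref{eq:yes}, and we
output a fixed polynomial of type (N). To obtain one, take a polynomial $P_0$ of large
degree $m_0$ from Theorem~\ref{thm:degree}(1), approximate it by a rational palindromic
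$P_1$, and form $I+MsP_1(s)+s^{m_0+2}I$ with a large integer $M$.

Now assume that $\mathcal H\ne\{0\}$, and let $\Pi$ be the orthogonal projection onto
$\mathcal H^\perp$. It is a real symmetric rational matrix, computable in polynomial
time. Put
\[
q=|\mathcal A|=N|\Omega|^R,\qquad m=2q^2+2,\qquad D=2\nu^2Rq^2/N,\qquad
\beta=(2D+2)/\eta .
\]
Let $A_0=I$, and let $A_1,\dots,A_{q^2}$ be the matrices $\nu\,b^\star a$, one for each
pair $(a,b)\in\mathcal A^2$. Let $A_{m/2}=\beta\Pi$, and define the remaining
coefficients by $A_{m-j}=A_j^\star$. This $\star$-palindromic polynomial $P$ is
constructed in polynomial time.

For $A_j=\nu\,b^\star a$, we have $\|A_jv\|^2=\nu^2R|av|^2$ and
$\|A_j^\star v\|^2=\nu^2R|bv|^2$. Let $v$ be a unit vector and $z=\sqrt N\,v$.
From~\eqref{eq:f} and~\eqref{eq:iso}, we obtain
\begin{equation}\label{eq:red}
f(vv^*)=2+D\varphi(z)+\beta^2\|\Pi v\|^2,\qquad S=(2+D)I+\beta^2\Pi .
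\end{equation}
In particular, $\delta_0(P)^2=2+D$. In a yes-instance, the vector in~\eqref{eq:yes}
gives $f(vv^*)=2+D$, so (Y) holds by Lemma~\ref{lem:var}.

Consider a no-instance and any unit vector $v$. If $\|\Pi v\|\ge\eta$, then
\eqref{eq:red} yields $f(vv^*)\ge2(2+D)$. Otherwise, $z-\Pi z$ lies in $\mathcal H$ and
has squared norm at least $(1-\eta^2)N$. By Lemma~\ref{lem:sound}, \eqref{eq:iso}
and~\eqref{eq:eta},
\[
\sqrt{\varphi(z)}\ge\sqrt{\varphi(z-\Pi z)}-\sqrt{\varphi(\Pi z)}
\ge\sqrt{\kappa-\varepsilon/2}.
\]
Since $D\ge2\nu^2\ge4/\varepsilon$ and $\kappa<2$, this implies that
\[
f(vv^*)\ge2+(\kappa-\varepsilon/2)D\ge(\kappa-\varepsilon)(2+D).
\]
Thus (N) holds, which proves the first assertion.

For the second, choose $\varepsilon$ with $C^2<\kappa-\varepsilon$. The number $y$
satisfies $y\le\delta_0(P)$ in case (Y), and
$y\ge C^{-1}\sqrt{\kappa-\varepsilon}\,\delta_0(P)$ in case (N). As
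$\delta_0(P)^2=\lambda_{\min}(S)$ can be computed to any fixed relative accuracy in
polynomial time, $y$ would distinguish the two cases.
\end{proof}

\begin{remark}
It is essential that the degree is not fixed. By Lemma~\ref{lem:var}, $\dpal(P)^2$ is the
minimum of $v^*Sv+\sum_{j<k}y_j$ subject to $\pm v^*H_jv\le y_j$, $\|v\|^2\ge1$, and a
redundant ball constraint on $(v,y)$. Quadratic programs with a fixed number of quadratic
constraints, one of them strictly convex, can be solved to tolerance $2^{-p}$ in time
polynomial in $p$ and the input size~\cite{Bie}. So the distance can be approximated in
polynomial time for each fixed $m$, with an exponent that depends on $m$.
\end{remark}

\section{Eigenvalue bound vs.\ structured distance}\label{sec:ex}

In this section, we compare the three quantities on complex examples for which they can be
found analytically.

\begin{example}[The first degree with a gap]
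Let $P$ be the $*$-palindromic polynomial of degree five with
\[
A_0=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad
A_1=\frac12\begin{bmatrix}1&-1\\1&-1\end{bmatrix},\qquad
A_2=\frac12\begin{bmatrix}1&i\\i&-1\end{bmatrix}.
\]
It is regular, since $\det P(1)=-5$. Here $S=3I$ and $H_j=-\sigma_{j+1}$. The smallest
eigenvalue in~\eqref{eq:ell} is $3-\|t\|$. It is largest at $t=0$, where it is double. On
the other hand, $f(Q_\omega)=3+|\omega_1|+|\omega_2|+|\omega_3|$. Therefore
$\delta_0(P)=\ell(P)=\sqrt3$ and $\dpal(P)=2$, which is the worst possible ratio in this
degree.
\end{example}

\begin{example}[Random polynomials]
Fix $n\ge2$, let $m=2k-1$, and let $A_0,\dots,A_{k-1}$ be the first $k$ terms of a sequence
of independent matrices with independent standard complex Gaussian entries. Since
$\tr H_j=0$, we have
\[
\lambda_{\min}(S)\le\ell(P)^2\le f(I/n)=\tr S/n .
\]
Hence $\ell(P)^2/k\to2n$ almost surely. For unitary $U$, the matrices $U^\star A_jU$ and
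$A_j$ have the same law. So, for every unit vector $v$, the variable $v^*H_jv$ is
distributed as the squared norm of the first column of $A_j$ minus that of its first row.
This is a difference of two independent Gamma variables of shape $n-1$, and its mean modulus
is $2\Gamma(n-\frac12)/(\sqrt\pi\,\Gamma(n-1))$. The uniform strong law of large numbers on
the unit sphere now gives
\[
\lim_{k\to\infty}\frac{\dpal(P)^2}{\ell(P)^2}
=1+\frac{\Gamma(n-\frac12)}{\sqrt\pi\,n\,\Gamma(n-1)}\qquad\text{almost surely.}
\]
The limit equals $5/4$ for $n=2$ and for $n=3$.
\end{example}

\begin{example}[The unstructured distance as an estimate]
Let $P(s)=A+sA^T$, where $A=e_2e_1^T+\alpha e_3e_2^T\in\R^{3,3}$ and $\alpha\ge1$. Then
$G_0=\operatorname{diag}(1,\alpha^2,0)$ and $G_1=\operatorname{diag}(0,1,\alpha^2)$. This
gives
\[
\delta_0(P)^2=1,\qquad\ell(P)^2=\dpal(P)^2=\frac{2\alpha^2}{1+\alpha^2}.
\]
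So the factor $\sqrt2$ in Lemma~\ref{lem:var} is sharp for pencils, and by continuity also
for regular pencils. The optimization in~\eqref{eq:ell} thus improves the worst-case factor
from exactly $\sqrt2$ to exactly $\sqrt{3/2}$.
\end{example}

\section{Conclusion}

For complex palindromic polynomials, the eigenvalue bound of~\cite{PS} equals the structured
distance to a common null space up to degree four, and can fail in every higher degree. It is
always correct within the sharp factor $\sqrt{3/2}$. When size and degree are unrestricted,
achieving any smaller constant factor is NP-hard. In the real case, the corresponding numbers
are two and $\sqrt{1+2/\pi}$. We have not determined whether $c(m)=1+\rho_d(k)$ continues to
hold beyond degree $14$ (real case: $8$), that is, whether $2\times2$ polynomials are the
worst ones in every single degree.

\end{document}
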